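\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^\star}

\title{Evidence bounds without knowing the truth:\\ a uniform normal form for singular models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational inference recovers the leading term of the log evidence of a singular model once the model is in normal form. That form is built from the true distribution, so it is not available to the statistician. We show that the dependence on the truth can be removed. An analytic model has finitely many charts, determined by the model and the prior alone, in which the prior is comparable to a monomial and the Kullback--Leibler divergence between any two points is comparable to a sum of squares of coordinate differences. Mean-field inference in coordinates built from these charts has a bounded gap to the log evidence at every true parameter. It therefore recovers both the real log canonical threshold and its multiplicity without being given either. The bounds are non-asymptotic. The expected gap is at most a constant outside a bounded number of windows of sample sizes, and at most $d\log\log n+C$ for all truths and all sample sizes. The second rate is optimal: in a rank-one matrix model, no finite collection of subanalytic coordinate systems has a worst-case gap of smaller order.
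\end{abstract}

\section{Introduction}

Consider a model $\{p(\cdot\mid\theta):\theta\in\Omega\}$ with $\Omega\subset\R^d$ compact, a prior density $\varphi$, and a sample $X^{(n)}=(X_1,\dots,X_n)$ drawn independently from $p(\cdot\mid\ts)$. With $\ell_n(\theta)=\sum_i\log p(X_i\mid\theta)$, the posterior and the evidence are
\[
\Pi_n(d\theta)=\frac{e^{\ell_n(\theta)}\varphi(\theta)\,d\theta}{m(X^{(n)})},\qquad m(X^{(n)})=\int_\Omega e^{\ell_n(\theta)}\varphi(\theta)\,d\theta .
\]
In a regular model the log evidence is approximated by the criterion of \citet{schwarz}. Mixtures, factor models and neural networks are singular, and for them the correct expansion is that of \citet{wat09},
\begin{equation}\label{eq:wat}
\log m(X^{(n)})=\ell_n(\ts)-\lambda\log n+(m-1)\log\log n+O_P(1).
\end{equation}
Here $\lambda$ is the real log canonical threshold (RLCT) and $m$ is its multiplicity. They are read off from a \emph{normal form}, in which the Kullback--Leibler divergence from the truth has been made a monomial by the resolution theorem of \citet{hironaka}. The resolution, and with it the pair $(\lambda,m)$, depends on $\ts$. This circularity is a central obstacle to using \eqref{eq:wat}. \citet{drton} address it by averaging over submodels whose thresholds are known, and \citet{wat13} by sampling from a tempered posterior.

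Variational inference bounds the log evidence from below by the evidence lower bound (ELBO). In the usual parameterizations, the mean-field ELBO of a singular model can have the wrong coefficient of $\log n$. For mixtures, see \citet{ww06}, \citet{wy24}, and the limit theory of \citet{pham}. \citet{bpp} showed that the coefficient is correct in the coordinates of a normal form. They worked with the population version of the posterior, and proved that for $d=2$ the $\log\log n$ term is lost. They closed by observing that the required transformation is rarely known, and proposed that it be learned. \citet{weilau} followed this proposal with normalizing flows. Their guarantee, a bounded gap for the population posterior when $m=1$, again assumes that the resolution map at the truth is given.

In this article we show that no transformation has to be learned from the data. One finite list of coordinate systems serves every truth and every sample size.

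In \S\,\ref{sec:nf} we prove a normal form that holds for all \emph{pairs} of parameters at once (Theorem~\ref{thm:nf}). In each chart, the model behaves like a regular model in the first $r$ coordinates and does not depend on the others. All the singular behavior is carried by a monomial prior on a domain cut out by monomial inequalities. After taking logarithms, the prior is comparable to an exponential density on a polyhedron, and $(\lambda,m)$ at any truth is given by linear programs. The starting point is an idea in the probabilistic half of \citet{bpp}, who treat the divergence itself as a coordinate and pass to logarithms, where the prior becomes exponential. We do the same with a finite list of statistics that determines the distribution.

In \S\,\ref{sec:vi} we run mean-field inference in finitely many monomial coordinate systems on each chart, and keep the largest ELBO. The result obeys the whole of \eqref{eq:wat}, including the $\log\log n$ term, at every $\ts\in\Omega$ and for the actual random posterior (Theorem~\ref{thm:mf}). For each truth, the expected gap is below a constant that does not depend on the truth, except in boundedly many windows $[n_i,Cn_i\log n_i]$ of sample sizes. Inside the windows it is at most $d\log\log n+C$. Outside them, mixtures of product measures make the gap arbitrarily small with a number of components free of $n$ (Theorem~\ref{thm:mix}). Finally, the order $\log\log n$ cannot be improved by any choice of fixed subanalytic coordinates (Theorem~\ref{thm:lower}).

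We know of no earlier normal form, or mean-field guarantee, that holds simultaneously at all truths of a general singular model. Non-asymptotic bounds at a fixed truth appear in \citet{bpp} and \citet{wy26}, and truths close to a singularity were studied in particular models by \citet{watamari}. On the geometric side, the closest work is the Lipschitz triangulation theorem of \citet{valette}, which builds on \citet{parus}. We borrow from it the device of preparing a function in several directions and then measuring distance from a Lipschitz wall. Monomial descriptions of an induced metric go back to \citet{hp}, and volumes in subanalytic families were described by \citet{clr}.

\section{A uniform normal form and nonasymptotic probabilistic bounds}\label{sec:nf}

We first fix notation. Let $K(\theta,\theta')=D\big(p(\cdot\mid\theta)\,\|\,p(\cdot\mid\theta')\big)$, and let $\E^\star$ denote expectation under $\ts$. We also write $\varphi$ for the prior measure. Positive constants $c,C,C_0,\dots$, and those implicit in $\asymp$, depend only on the model and the prior unless we say otherwise. In particular, they do not depend on $n$ or $\ts$. Throughout, $n\ge3$.

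\emph{Subanalytic} means globally subanalytic. This class contains the semialgebraic sets and functions, and the restrictions of analytic functions to compact subanalytic sets. It is o-minimal and polynomially bounded, and it remains o-minimal when $\exp$ is adjoined. We use the standard consequences: analytic cell decomposition, the fact that a set with empty interior is null, and uniform bounds on the number of connected components in a family \citep{vdm}.

\medskip
\noindent\textbf{Assumption A1.} The set $\Omega$ is compact and subanalytic, and $\varphi$ is a subanalytic density with support $\Omega$. There are a density $p_0$, a bounded open set $U\subset\mathbb C^d$ containing $\Omega$, a measurable function $M\ge1$, and holomorphic functions $F_x$ on $U$, measurable in $x$ and bounded by $M(x)$, such that one of the following holds.
\begin{enumerate}
\item[(a)] $p(x\mid\theta)=p_0(x)e^{F_x(\theta)}$ with $F_x$ real on $\Omega$, and $\sup_{\theta\in\Omega}\E_\theta M^2<\infty$.
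\item[(b)] $p(x\mid\theta)=p_0(x)F_x(\theta)$ with $F_x\ge1/M(x)$ on $\Omega$, the set $\Omega$ is convex, and $M$ has all moments under $p_0$.
\end{enumerate}

This assumption is in force throughout. Case (a) covers Gaussian regression on bounded inputs by networks with analytic activations, and factor models with nonsingular covariance. Case (b) covers Gaussian location mixtures, with zero weights allowed.

\medskip
\noindent\textbf{Uniform normal form.} A \emph{monomial} is a function $c\,\xi^a$ on $(0,\infty)^d$ with $c>0$ and $a\in\mathbb Q^d$. A \emph{monomial domain} is a nonempty bounded set $D=\exp(P)$, where $P\subset\R^d$ is an open convex polyhedron with rational facet normals and $\exp$ acts coordinatewise. For $\delta>0$ its \emph{core} is $D^\delta=\exp(P^\delta)$, where $P^\delta=\{s:s+[-\delta,\delta]^d\subset P\}$. We write $\xi_{\le r}=(\xi_1,\dots,\xi_r)$.

\begin{thm}\label{thm:nf}
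There are $\delta\in(0,1]$ and finitely many monomial domains $D_\alpha$, analytic and subanalytic diffeomorphisms $g_\alpha$ of $D_\alpha$ onto open subsets of $\Omega$, integers $0\le r_\alpha\le d$, and vectors $h_\alpha\in\mathbb Q^d$, such that
\begin{enumerate}
\item[(i)] the sets $g_\alpha(D_\alpha^\delta)$ cover $\Omega$ up to a null set;
\item[(ii)] $\varphi(g_\alpha(\xi))\,|\det g_\alpha'(\xi)|\asymp\xi^{h_\alpha}$ on $D_\alpha$;
\item[(iii)] $K\big(g_\alpha(\xi),g_\alpha(\xi')\big)\asymp\sum_{j\le r_\alpha}(\xi_j-\xi_j')^2$ for all $\xi,\xi'\in D_\alpha$.
\end{enumerate}
\end{thm}

No true parameter appears in the statement. For an illustration, take the running example of \citet{bpp}: the regression $y=\theta_1\tanh(\theta_2x)+\mathcal N(0,1)$, with $x$ uniform on $[0,1]$ and a uniform prior on $[0,1]^2$. Put $\xi_1=\theta_1\theta_2$ and $\xi_2=\theta_1\theta_2^3$. We check in Appendix~\ref{app:ex} that
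\begin{equation}\label{eq:ex}
D=\{\xi_1^3<\xi_2<\xi_1\},\qquad \text{the prior density is }\frac1{2\xi_2},\qquad K\asymp|\xi-\xi'|^2 .
\end{equation}
Apart from the margin $\delta$, a single chart thus describes this model at all of its truths.

\subsection{Construction of the charts}

The first step replaces the model by finitely many statistics. It is a two-point version of the Noetherian argument familiar in singular learning theory \citep{wat09,lin}; see also \citet{plummer26} on describing a model through observables. The proof is in Appendix~\ref{app:2}.

\begin{lemma}\label{lem:phi}
There is a map $\Phi:\Omega\to\R^{d'}$, analytic near $\Omega$, with $K(\theta,\theta')\asymp|\Phi(\theta)-\Phi(\theta')|^2$ on $\Omega\times\Omega$. Put $\Delta(\theta)=\sqrt n\,|\Phi(\theta)-\Phi(\ts)|$. For each $n$ and $\ts$ there is a random variable $W\ge0$, with $\E^\star W^2\le C$, such that almost surely, for all $\theta,\theta'\in\Omega$,
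\begin{align}
|\ell_n(\theta)-\ell_n(\theta')|&\le C\{W+\Delta(\theta)+\Delta(\theta')\}\sqrt n\,|\Phi(\theta)-\Phi(\theta')|,\label{eq:lip}\\
\ell_n(\theta)-\ell_n(\ts)&\le-c_0\Delta(\theta)^2+CW^2.\label{eq:quad}
\end{align}
\end{lemma}

In place of Hironaka's theorem we use the following two results. For the first, see also Theorem~2.4 of \citet{cm}.

\begin{thm}[Preparation; \citealp{parus,lr}]\label{thm:prep}
Let $f_1,\dots,f_p$ be positive subanalytic functions on a subanalytic set $A\subset\R^{d-1}\times\R$. Up to a null set, $A$ has a finite subanalytic partition such that on each piece
\[
f_i(x,z)=a_i(x)\,|z-\chi(x)|^{q_i}\,u_i(x,z).
\]
Here $q_i\in\mathbb Q$, the functions $a_i>0$, $\chi$ and $u_i$ are subanalytic, $u_i$ lies between two positive constants, and the graph of $\chi$ does not meet the piece.
\end{thm}

\begin{thm}[\citealp{paw}]\label{thm:paw}
Up to a null set, a bounded open subanalytic subset of $\R^d$ is a finite disjoint union of open subanalytic sets, each of which has the form $\{(x,z):x\in B,\ \zeta_0(x)<z<\zeta_1(x)\}$ after a permutation of the coordinates, with $\zeta_0,\zeta_1$ of class $C^1$ and with bounded gradients.
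\end{thm}

We also use a simple property of a monomial domain $D$. The path $\exp\{(1-\tau)\log\xi+\tau\log\xi'\}$ stays in $D$ and is monotone in each coordinate. Hence every $C^1$ function $f$ on $D$ satisfies
\begin{equation}\label{eq:path}
|f(\xi)-f(\xi')|\le\sum_{j}\sup_D|\partial_jf|\;|\xi_j-\xi_j'| .
\end{equation}

The next proposition makes functions monomial while preserving distances in a chosen set of coordinates, up to constants. Its constants may depend on all of its data.

\begin{prop}\label{prop:mono}
Let $0\le r\le d$ and $\varepsilon>0$, and let $f_1,\dots,f_p$ be positive subanalytic functions on a bounded subanalytic set $A\subset\R^d$. There are $\delta>0$ and finitely many analytic, subanalytic injections $g:D\to A$ of monomial domains, with $|\det g'|=1$, such that the sets $g(D^\delta)$ cover $A$ up to a null set and
\begin{enumerate}
\item[(a)] each $f_i\circ g$ is within a factor $e^\varepsilon$ of a monomial;
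\item[(b)] $|g(\xi)_{\le r}-g(\xi')_{\le r}|\asymp|\xi_{\le r}-\xi'_{\le r}|$ for all $\xi,\xi'\in D$.
\end{enumerate}
\end{prop}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. We may assume $e^\varepsilon\le9/8$, and it is enough to obtain (a) with a factor $e^{C\varepsilon}$, where $C$ does not depend on $\varepsilon$.

\emph{Reduction to a band.} Apply Theorem~\ref{thm:prep} $d$ times, with each coordinate in turn in the role of $z$. The exponents so obtained do not depend on $\varepsilon$. Split the pieces according to the values of the $u_i$, so that each $u_i$ is within $e^\varepsilon$ of a constant, and absorb that constant in $a_i$. Take the common refinement of the $d$ partitions and pass to interiors. If $r=d$, decompose each piece by Theorem~\ref{thm:paw}; a permutation of coordinates does not affect (b) in this case. If $r<d$, use ordinary cell decomposition, with no permutation. We are reduced to
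\[
A=\{(x,z):x\in B,\ \zeta_0(x)<z<\zeta_1(x)\},
\]
where $f_i$ is within $e^\varepsilon$ of $a_i(x)|z-\chi(x)|^{q_i}$ and $\chi(x)\notin(\zeta_0(x),\zeta_1(x))$. When $r=d$, both walls have bounded gradient.

Put $w=\zeta_1-\zeta_0$, $t=z-\zeta_0$ and $\eta=|\chi-\zeta_0|$. By the reflection $z\mapsto-z$, it suffices to cover the lower half $\{0<t\le w/2\}$. After splitting $B$ and removing a null set, $B$ is open, $\zeta_0$ is analytic, and one of the following holds throughout:
\[
|z-\chi|=t;\qquad |z-\chi|=\eta+t\ \text{ with }\eta>0;\qquad |z-\chi|=\eta-t\ \text{ with }\eta\ge w .
\]

\emph{The chart.} Apply the induction hypothesis to $B$, with $\min(r,d-1)$ in place of $r$, and to the functions $a_i$, $w$ and, if it is positive, $\eta$. Let $\hat g:\hat D\to B$ be one of the resulting maps, and let $\tilde w,\tilde\eta$ be the monomials approximating $w\circ\hat g$ and $\eta\circ\hat g$. Define
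\[
E=\{(\hat\xi,t):\hat\xi\in\hat D,\ 0<t<\tfrac23\tilde w(\hat\xi)\},\qquad g(\hat\xi,t)=\big(\hat g(\hat\xi),\ \zeta_0(\hat g(\hat\xi))+t\big).
\]
Then $E$ is a monomial domain on which $t<3w/4$. So $g$ maps $E$ injectively into $A$, and $|\det g'|=1$. If $r<d$, property (b) is inherited from $\hat g$. If $r=d$, then $\hat g$ is bi-Lipschitz, so $\zeta_0\circ\hat g$ has bounded gradient and is Lipschitz by \eqref{eq:path}. Hence $g$ is bi-Lipschitz, which is (b).

\emph{Cutting the chart.} If $|z-\chi|=t$, take $D=E$. Otherwise let $u=t/\tilde\eta$, which is a monomial. On $E$ the function $\eta\pm t$ is within $e^{C\varepsilon}$ of $\tilde\eta(1\pm u)$. For the minus sign this uses $\eta-t\ge\eta/4$, and in that case $u\le27/32$. Cover the range of $u$ by finitely many open intervals $I$ on each of which $1\pm u$ is within $e^\varepsilon$ of a constant or of $u$. Let them overlap so that, for some $\gamma>0$, every $u$ in the range has $[e^{-\gamma}u,e^\gamma u]$ inside one interval. The nonempty sets $D=E\cap\{u\in I\}$ are monomial domains on which (a) holds.

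Finally, a point of the lower half lying over the core of $\hat D$ has $t\le\frac9{16}\tilde w$. It therefore satisfies all the inequalities defining one of the sets $D$ with a fixed multiplicative slack, and so lies in $g(D^\delta)$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nf}]
Up to a null set, partition $\Omega$ into open subanalytic pieces on which $\varphi>0$, the matrix $\Phi'$ has constant rank $r$, and one fixed $r\times r$ minor is largest in absolute value. Let $y$ be the components of $\Phi$ in the rows of this minor, and $z$ the components of $\theta$ outside its columns. The map $\Xi:\theta\mapsto(y,z)$ is a local diffeomorphism. Its fibers are discrete, hence of bounded cardinality. Split the piece according to the lexicographic position of $\theta$ in its fiber, and pass to interiors. We may then assume that $\Xi$ is a diffeomorphism onto a bounded open subanalytic set $A$.

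By Cramer's rule and the maximality of the minor, every row of $\Phi'$ is a combination of the chosen rows with coefficients in $[-1,1]$. Thus $\Phi\circ\Xi^{-1}$ has bounded derivatives in $y$ and zero derivatives in $z$.

Apply Proposition~\ref{prop:mono} to $A$, to this $r$, and to the prior density in the coordinates $(y,z)$. Put $g_\alpha=\Xi^{-1}\circ g$. Properties (i) and (ii) follow. By (b), the map $\Phi\circ g_\alpha$ has bounded derivatives in $\xi_1,\dots,\xi_r$ and zero derivatives in the other variables. So \eqref{eq:path} gives the upper bound in
\begin{equation}\label{eq:bilip}
|\Phi(g_\alpha(\xi))-\Phi(g_\alpha(\xi'))|\asymp|\xi_{\le r}-\xi'_{\le r}| .
\end{equation}
The lower bound follows from (b), because $y$ is part of $\Phi$. Lemma~\ref{lem:phi} now gives (iii).
\end{proof}

From now on the charts are fixed, and those with an empty core are discarded. Put $P_\alpha=\log D_\alpha$ and $v_\alpha=h_\alpha+(1,\dots,1)$. Let $\nu_\alpha$ be the measure $e^{\ip{v_\alpha}s}ds$ on $\R^d$. In the variable $s=\log\xi$, the prior is comparable to $\nu_\alpha$ on $P_\alpha$. In particular $\nu_\alpha(P_\alpha)<\infty$.

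\subsection{The deterministic quantity $V(t)$}

For a given truth, let
\[
V(t)=\varphi\{\theta:|\Phi(\theta)-\Phi(\ts)|\le t\}.
\]
By \eqref{eq:bilip}, $\Phi(g_\alpha(\xi))=G_\alpha(\xi_{\le r_\alpha})$ for a bi-Lipschitz map $G_\alpha$, which extends to the closure of its domain. Let $y^\alpha$ minimize $|G_\alpha(y)-\Phi(\ts)|$ over the closure of $\{\xi_{\le r_\alpha}:\xi\in D^\delta_\alpha\}$, and let $\beta_\alpha$ be the minimum. The \emph{critical scales} of $\ts$ are the nonzero numbers among the $\beta_\alpha$ and the coordinates $y_j^\alpha$. There are at most $J=\sum_\alpha(r_\alpha+1)$ of them. For a large constant $\kappa$, call $t>0$ \emph{generic} if no critical scale lies in $[t/\kappa,\kappa t]$.

For each chart with $\beta_\alpha=0$, let $I_\alpha=\{j\le r_\alpha:y^\alpha_j>0\}$, and consider the linear program
\begin{equation}\label{eq:lp}
\omega_\alpha=\min_{\sigma\in\Sigma_\alpha}\ip{-v_\alpha}\sigma,\qquad
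\Sigma_\alpha=\{\sigma\in\operatorname{rec}P_\alpha:\ \sigma_j=0\ (j\in I_\alpha),\ \ \sigma_j\le-1\ (j\le r_\alpha,\ j\notin I_\alpha)\}.
\end{equation}
Here $\operatorname{rec}$ denotes the recession cone. Let $k_\alpha$ be the dimension of the set of minimizers.

\begin{thm}\label{thm:vol}
There is a constant $p$ such that the following hold for all $\ts\in\Omega$.
\begin{enumerate}
\item[(i)] $V(t)\ge ct^p$ for $0<t\le1$.
\item[(ii)] If every point of $[t,t']$ is generic, then $V(t')\le C(t'/t)^pV(t)$.
\item[(iii)] As $t\to0$, $V(t)\asymp t^{2\lambda}\{\log(1/t)\}^{m-1}$, with constants depending on $\ts$. Here $2\lambda$ is the minimum of $|I_\alpha|+\omega_\alpha$ over the charts with $\beta_\alpha=0$, and $m-1$ is the largest $k_\alpha$ among the charts attaining it.
\end{enumerate}
\end{thm}

By the volume characterization of the RLCT \citep[Chapter~7]{wat09}, the pair $(\lambda,m)$ in (iii) is the one in \eqref{eq:wat}.

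\begin{proof}
Part (i) is a \L ojasiewicz inequality, proved in Appendix~\ref{app:2}. For the other parts we use two facts. The first is the bound of \citet{hoffman}: the distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining inequalities, and the constant depends only on the coefficient matrix. The second is that, for fixed $a>0$ and any polyhedron $S$,
\begin{equation}\label{eq:nbhd}
\nu_\alpha(S+[-a,a]^d)\asymp\nu_\alpha(S+[-1,1]^d).
\end{equation}
This holds because the larger cube is covered by boundedly many bounded translates of the smaller one.

Let $t$ be generic. For a chart $\alpha$, put $I_\alpha(t)=\{j\le r_\alpha:y_j^\alpha>t\}$ and
\[
S_\alpha(t)=\big\{s\in\overline{P_\alpha^\delta}:\ s_j=\log y_j^\alpha\ (j\in I_\alpha(t)),\ \ s_j\le\log t\ (j\le r_\alpha,\ j\notin I_\alpha(t))\big\}.
\]
We claim that
\begin{equation}\label{eq:V}
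V(t)\asymp\sum_{\alpha:\ \beta_\alpha<t}\Lambda_\alpha(t)\prod_{j\in I_\alpha(t)}\frac t{y_j^\alpha},\qquad\text{where }\Lambda_\alpha(t)=\nu_\alpha\big(S_\alpha(t)+[-1,1]^d\big).
\end{equation}

Fix a chart, and drop $\alpha$ and $t$ from the notation. Let $S'\subset S$ be obtained by replacing $\log t$ with $\log(t/\kappa)$, keeping $I$ unchanged. This set is nonempty. Indeed, $y$ is a limit of projections of core points, $y_j<t/\kappa$ for $j\notin I$, and the projection of a closed polyhedron onto the coordinates in $I$ is closed. Next, the cubical neighborhoods of $S$ and $S'$ are products of intervals in the coordinates $j\in I$ with a set in the remaining coordinates. Shrinking those intervals to lengths of order $t/y_j$ multiplies the mass by a factor of order $\prod_{j\in I}t/y_j$.

For the upper bound in \eqref{eq:V} it suffices to consider cores. If $\xi=e^s\in D^\delta$ and $|\Phi(g(\xi))-\Phi(\ts)|\le t$, then $\beta<t$ and $|\xi_{\le r}-y|\le Ct$. For large $\kappa$ this gives $|s_j-\log y_j|\le Ct/y_j$ for $j\in I$, and $s_j\le\log t+C$ for the other $j\le r$. Hoffman's bound puts $s$ in $S+[-C,C]^d$, and \eqref{eq:nbhd} finishes the upper bound.

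For the lower bound let $\beta<t$, so that $\beta<t/\kappa$. Every $s\in S'+[-\delta/2,\delta/2]^d$ lies in $P$. If also $|s_j-\log y_j|\le t/(\kappa y_j)$ for $j\in I$, then $|\Phi(g(e^s))-\Phi(\ts)|\le Ct/\kappa\le t$, once $\kappa$ is large. With $\kappa$ now fixed, Hoffman's bound gives $S\subset S'+[-C,C]^d$, and \eqref{eq:nbhd} finishes the proof of \eqref{eq:V}.

In the setting of (ii), the charts in the sum and the sets $I_\alpha(\cdot)$ are the same at $t$ and $t'$. By Hoffman's bound, $S_\alpha(t')$ lies within distance $C\log(t'/t)$ of $S_\alpha(t)$. Covering by translates gives $\Lambda_\alpha(t')\le C(t'/t)^C\Lambda_\alpha(t)$, and (ii) follows.

For (iii), fix $\ts$ and let $\tau=\log(1/t)\to\infty$. Small $t$ is generic, the sum in \eqref{eq:V} runs over $\beta_\alpha=0$, and $I_\alpha(t)=I_\alpha$. The polyhedra $S_\alpha(t)$ and $\tau\Sigma_\alpha$ have the same coefficient matrix, and their right-hand sides differ by a fixed vector. The feasible right-hand sides form a closed cone, so $\Sigma_\alpha\ne\emptyset$. By Hoffman's bound, the two polyhedra are at bounded Hausdorff distance.

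Since $\nu_\alpha(P_\alpha)<\infty$, we have $\ip{v_\alpha}\sigma<0$ for every nonzero $\sigma\in\operatorname{rec}P_\alpha$. So the minimizers in \eqref{eq:lp} form a nonempty compact face $\Sigma_\alpha^0$. Hoffman's bound gives
\[
\ip{v_\alpha}s\le-\tau\omega_\alpha-c\operatorname{dist}(s,\tau\Sigma^0_\alpha)\qquad(s\in\tau\Sigma_\alpha),
\]
with equality on $\tau\Sigma_\alpha^0$. Both $\vol(\tau\Sigma_\alpha^0+[-1,1]^d)$ and $\int e^{-c\operatorname{dist}(s,\tau\Sigma_\alpha^0)}ds$ have order $\tau^{k_\alpha}$. Therefore $\Lambda_\alpha(t)\asymp t^{\omega_\alpha}\tau^{k_\alpha}$, and \eqref{eq:V} gives (iii).
\end{proof}

\subsection{The stochastic quantity $\mathcal Z(n)$}

Let $\mathcal Z(n)=m(X^{(n)})e^{-\ell_n(\ts)}$. For a large constant $C_0$, call $n$ \emph{exceptional} for $\ts$ if some critical scale $t_i$ satisfies
\[
1/C_0\le nt_i^2\le C_0\log n .
\]
With $n_i=\max\{3,1/(C_0t_i^2)\}$, the exceptional sample sizes lie in at most $J$ windows $[n_i,Cn_i\log n_i]$. In particular, each truth has only finitely many of them.

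\begin{prop}\label{prop:post}
For each $n$ and $\ts$ there is a random variable $R\ge2+W$ such that
\begin{equation}\label{eq:tail}
\Pi_n(\Delta>uR)\le e^{-u^2}\qquad\text{for all }u\ge1,
\end{equation}
and $\E^\star R^2\le C\log n$. If $n$ is not exceptional for $\ts$, then $\E^\star R^2\le C$ and
\begin{equation}\label{eq:Z}
\E^\star\big|\log\mathcal Z(n)-\log V(n^{-1/2})\big|\le C .
\end{equation}
\end{prop}

\begin{proof}
Write $V_n=V(n^{-1/2})$ and $L=\log^+\big(V_n^{-1}\int e^{-c_0\Delta^2/2}d\varphi\big)$. Applying \eqref{eq:lip} on $\{\Delta\le1\}$, and \eqref{eq:quad} everywhere, gives
\[
e^{-C(1+W)}V_n\le\mathcal Z(n)\le e^{CW^2+L}V_n,\qquad \Pi_n(\Delta>x)\le e^{-c_0x^2/2+L+C(1+W^2)}.
\]
So \eqref{eq:tail} holds with $R^2=C_1(1+W^2+L)$ for large $C_1$. It remains to bound $L$.

Theorem~\ref{thm:vol}(i) gives $L\le C\log n$. Suppose that $n$ is not exceptional and $C_0\ge\kappa^2$. For $1\le u\le\sqrt{C_0\log n}/\kappa$, Theorem~\ref{thm:vol}(ii) gives $V(u/\sqrt n)\le Cu^pV_n$. For larger $u$,
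\[
V(u/\sqrt n)\le1\le Cn^{p/2}V_n\le Ce^{c_0u^2/4}V_n,
\]
provided $C_0\ge2p\kappa^2/c_0$. Summing over $\{\Delta\le1\}$ and the shells $\{u<\Delta\le u+1\}$ gives $L\le C$.
\end{proof}

\section{Mean-field VI for the uniform normal form}\label{sec:vi}

For a family $\F$ of probability measures on $\Omega$, the evidence lower bound and its gap are
\[
\ELBO(\F)=\sup_{\rho\in\F}\Big\{\int\ell_n\,d\rho-D(\rho\,\|\,\varphi)\Big\},\qquad
\Gamma_n(\F)=\log m(X^{(n)})-\ELBO(\F)=\inf_{\rho\in\F}D(\rho\,\|\,\Pi_n).
\]
A \emph{coordinate system} is a subanalytic $C^1$ diffeomorphism from an open subset of $\R^d$ onto an open subset of $\Omega$. Its \emph{mean-field family} consists of the images of the product densities concentrated on its domain. The mean-field family of a finite list of coordinate systems is the union of their families.

Our list is as follows. Let $\mathcal A_\alpha$ consist of rational normals to the facets of $P_\alpha$, the standard basis vectors, and $v_\alpha$. Each basis $a_1,\dots,a_d$ of $\R^d$ contained in $\mathcal A_\alpha$ gives monomial coordinates
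\[
u_l=\xi^{a_l},\qquad l=1,\dots,d,
\]
on the chart $g_\alpha$. Let $\F_\MF$ be the mean-field family of this finite list. It depends on the model and the prior, and on nothing else.

\begin{thm}\label{thm:mf}
For all $n\ge3$ and all $\ts\in\Omega$,
\[
\E^\star\Gamma_n(\F_\MF)\le
\begin{cases}C&\text{if $n$ is not exceptional for $\ts$,}\\ d\log\log n+C&\text{in every case.}\end{cases}
\]
In particular, at every $\ts\in\Omega$, with $(\lambda,m)$ the RLCT and multiplicity at $\ts$,
\[
\ELBO(\F_\MF)=\ell_n(\ts)-\lambda\log n+(m-1)\log\log n+O_P(1),
\]
and the remainder is bounded in $L^1$ as $n\to\infty$.
\end{thm}

Example \eqref{eq:ex} shows how a product measure can capture the multiplicity. When the true regression function is zero, restrict the prior to the rectangle $\frac12n^{-1/2}<\xi_1<n^{-1/2}$, $n^{-3/2}<\xi_2<\frac12n^{-1/2}$. The restriction is a product measure, $nK$ is bounded on it, and its mass has order $n^{-1/2}\log n$. The following lemma, proved in Appendix~\ref{app:3}, supplies such a rectangle in general.

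\begin{lemma}\label{lem:box}
Let $Q\subset P_\alpha$ be a nonempty open polyhedron with facet normals in $\pm\mathcal A_\alpha$. Put $v^*=\sup_Q\ip{v_\alpha}s$ and $Q_\tau=\{s\in Q:\ip{v_\alpha}s>v^*-\tau\}$. Then $v^*<\infty$, and there is an open parallelepiped $T\subset Q_1$, whose facet normals form a basis contained in $\mathcal A_\alpha$, such that
\begin{enumerate}
\item[(i)] for $\tau\ge1$, $Q_\tau$ lies in the dilate of $T$ about its center by the factor $2d^2\tau$;
\item[(ii)] for $\tau\ge0$, $\nu_\alpha(Q\setminus Q_\tau)\le Ce^{-\tau/2}e^{v^*}\vol(T)$. In particular, $\nu_\alpha(Q)\asymp e^{v^*}\vol(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Fix the data, take $R$ from Proposition~\ref{prop:post}, and put $t=1/(R\sqrt n)$. For each chart, tile $\R^{r_\alpha}$ up to a null set by open cubes of side $t$. Each cube defines a \emph{cell}
\[
Q=\{s\in P_\alpha:(e^{s_1},\dots,e^{s_{r_\alpha}})\text{ lies in the cube}\},
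\]
which is an open polyhedron with facet normals in $\pm\mathcal A_\alpha$. We identify $Q$ with its image in $\Omega$.

Keep the cells that contain a point with $\Delta\le R$. By \eqref{eq:bilip}, two such points in one chart have their first $r_\alpha$ coordinates within $CR/\sqrt n$ of each other. So at most $CR^{2d}$ cells are kept. They cover $\{\Delta\le R\}$ up to a null set, and by \eqref{eq:tail} one of them has
\[
\Pi_n(Q)\ge cR^{-2d}.
\]

On this cell $\Phi$ varies by at most $Ct$, and $\Delta\le CR$. By \eqref{eq:lip}, $\ell_n$ varies by at most $CR\sqrt n\,t=C$. The posterior density on $Q$, in the variable $s$, is therefore comparable to $\Pi_n(Q)e^{\ip{v_\alpha}s}/\nu_\alpha(Q)$. On the parallelepiped $T$ of Lemma~\ref{lem:box}, it is at least $cR^{-2d}/\vol(T)$.

Let $\tilde\rho$ be uniform on $T$, and let $a_1,\dots,a_d$ be the facet normals of $T$. Under $\tilde\rho$ the variables $\log u_l=\ip{a_l}s$ are independent, so $\tilde\rho\in\F_\MF$. We have shown that $d\tilde\rho/d\Pi_n\le CR^{2d}$. Hence
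\begin{equation}\label{eq:gapR}
\Gamma_n(\F_\MF)\le d\log R^2+C .
\end{equation}
Jensen's inequality and Proposition~\ref{prop:post} give both bounds on the expected gap. For fixed $\ts$, no sufficiently large $n$ is exceptional. The expansion then follows from \eqref{eq:Z} and Theorem~\ref{thm:vol}(iii).
\end{proof}

The proof uses only products of log-uniform distributions. The theorem therefore holds for a subfamily with one discrete parameter and $2d$ real parameters.

\subsection{Mixtures of product measures}

The same coordinates also recover the constant term of the log evidence, to any accuracy. Let $\F_N$ be the family of mixtures of at most $N$ members of $\F_\MF$. The next result is similar in spirit to the approximation of low-complexity Gibbs measures by mixtures of products \citep{austin}, although here the dimension is fixed and the sample size grows.

\begin{thm}\label{thm:mix}
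Let $\gamma=1/\{d(d+4)\}$. For all $N\ge1$, $n\ge3$ and $\ts\in\Omega$, we have $\E^\star\Gamma_n(\F_N)\le CN^{-\gamma}\log n$. If $n$ is not exceptional for $\ts$, then $\E^\star\Gamma_n(\F_N)\le CN^{-\gamma}$.
\end{thm}

We need a standard counting fact, whose proof is recalled in Appendix~\ref{app:3}.

\begin{lemma}\label{lem:grid}
Let $E$ range over a family of subsets of $[0,1]^d$ definable in an o-minimal structure. Divide $[0,1]^d$ into $k^d$ congruent closed cubes. At most $Ck^{d-1}$ of them meet both $E$ and its complement, where $C$ depends only on the family.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $\psi_\alpha(s)$ be the prior density in the variable $s\in P_\alpha$, divided by the number of charts whose image contains $g_\alpha(e^s)$. Then $\psi_\alpha\asymp e^{\ip{v_\alpha}s}$, and the images of the measures $\psi_\alpha(s)\,ds$ sum to the prior.

Fix the data and a small $\varepsilon>0$. Form cells as before, now with $t=\varepsilon^2/(R\sqrt n)$, and keep those that meet $\{\Delta\le R/\varepsilon\}$. By \eqref{eq:tail}, this set has posterior mass at least $1-\varepsilon$. At most $C(R^2/\varepsilon^3)^d$ cells are kept, and by \eqref{eq:lip} the variation of $\ell_n$ on each is at most $C\varepsilon$.

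For a kept cell $Q$, take $T$ from Lemma~\ref{lem:box}, and let $T'$ be its dilate by $2d^2/\varepsilon$. By that lemma, $T'$ carries all but a fraction $C\varepsilon$ of $\int_Q\psi_\alpha$. Divide $T'$ into $k^d$ congruent parallelepipeds, where $k=\lceil\varepsilon^{-d-1}\rceil$, and replace $\psi_\alpha1_Q$ by its infimum on each. The superlevel sets of $\psi_\alpha1_Q$, transported from $T'$ to the unit cube, belong to one family definable with subanalytic functions and $\exp$. Applying Lemma~\ref{lem:grid} at each level shows that the mass lost is at most
\[
Ce^{v^*}\vol(T')/k\le C\varepsilon\int_Q\psi_\alpha .
\]

Multiply this step function by $\exp(\inf_Q\ell_n)/m(X^{(n)})$, map it to $\Omega$, and sum over the kept cells. The result is a measure $\sigma\le\Pi_n$ of mass at least $1-C\varepsilon$. It is a positive combination of at most $C_2R^{2d}\varepsilon^{-1/\gamma}$ members of $\F_\MF$. For $\varepsilon$ below a constant $\varepsilon_0$, its normalization has divergence at most $C\varepsilon$ from $\Pi_n$.

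Take $\varepsilon=(C_2R^{2d}/N)^\gamma$. If $\varepsilon\le\varepsilon_0$, then $\Gamma_n(\F_N)\le C\varepsilon$. Otherwise \eqref{eq:gapR} gives $\Gamma_n(\F_N)\le CR\le CR\varepsilon/\varepsilon_0$. Since $2d\gamma\le1$, in both cases $\Gamma_n(\F_N)\le CR^2N^{-\gamma}$. Proposition~\ref{prop:post} completes the proof.
\end{proof}

\subsection{Sharpness of the uniform bound}

The loss in the exceptional windows is unavoidable. Identify $\R^6$ isometrically with the symmetric $3\times3$ matrices under the Frobenius norm, and let $X_i\sim\mathcal N(\mu(\theta),I_6)$. The parameter space is the union of the disjoint sets
\[
\Omega_1=\{(w,z):w\in\R^3,\ |w|\le1,\ z\in[2,3]^3\},\qquad\Omega_2=\{\theta\in\R^6:|\theta|\le1\}.
\]
The mean is $\mu(w,z)=ww^{\mathsf T}$ on $\Omega_1$ and $\mu(\theta)=\theta$ on $\Omega_2$, and the prior is uniform. Thus the prior mixes a rank-one mean with an unrestricted one; the variables $z$ only make the dimensions equal. Assumption A1(a) holds.

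\begin{thm}\label{thm:lower}
There is $c>0$ with the following property. If $\F$ is the mean-field family of any finite list of coordinate systems for this model, then for all sufficiently large $n$,
\[
\sup_{\ts\in\Omega}\E^\star\Gamma_n(\F)\ge c\log\log n .
\]
\end{thm}

The idea is to choose a truth of rank two that is so small that the posterior prefers rank one. The posterior of $w$ is then elongated, in a direction which the truth can rotate freely. A product measure can follow it only if a coordinate direction points the same way.

\begin{proof}
Constants $C$ in this proof may depend on the list. Put $a=\sqrt{\log n}$ and $b=a^{1/20}$. Let $\ts=an^{-1/2}(I_3-ee^{\mathsf T})\in\Omega_2$, with $e$ uniform on the unit sphere. It suffices to bound the gap on average over $e$ and the data.

\emph{Shape of the posterior.} The matrix $Y=n^{-1/2}\sum_iX_i$ is $a(I_3-ee^{\mathsf T})$ plus a standard Gaussian symmetric matrix. Let $\mathcal E$ be the event that its eigenvalues $\mu_1\ge\mu_2\ge\mu_3$ are within $1/2$ of $a+2$, $a$ and $0$, respectively. By Weyl's inequality, $\mathcal E$ has probability at least an absolute constant $\pi_0>0$. Work on $\mathcal E$, and let $e_1,e_2,e_3$ be corresponding unit eigenvectors.

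The likelihood is proportional to $\exp(\sqrt n\ip{\mu(\theta)}Y-n|\mu(\theta)|^2/2)$. On $\Omega_1$, with $x=n^{1/4}w$, this equals $\exp(\mu_1^2/2-|H|^2)$, where
\[
H_1=\frac{|x|^2-\mu_1}{\sqrt2},\qquad H_2=\sqrt{\mu_1-\mu_2}\,\ip x{e_2},\qquad H_3=\sqrt{\mu_1-\mu_3}\,\ip x{e_3}.
\]
Let $O$ be the part of the interior of $\Omega_1$ where $|H|<b$. For large $n$, on $O$ we have $|x|\asymp|\ip x{e_1}|\asymp\sqrt a$ and $|\ip x{e_3}|\le|x|/2$. There the map $x\mapsto H$ is two-to-one onto the ball of radius $b$, with Jacobian of order $a$. Hence $\int_{|H|<b}e^{-|H|^2}dx\asymp1/a$, and
\begin{equation}\label{eq:dens}
\text{on $O$, the density of $\Pi_n$ in the local coordinates $(H,z)$ is at most $C$.}
\end{equation}
Since $\int e^{-H_1^2/2}dx\le C\sqrt a$, we get $\Pi_n(\Omega_1\setminus O)\le Ca^{3/2}e^{-b^2/2}$. A Gaussian integral gives $\Pi_n(\Omega_2)\le Ca\,n^{3/4-3}e^{(\mu_2^2+\mu_3^2)/2}=n^{-7/4+o(1)}$. So $\Pi_n(O^c)\le1/b$ for large $n$.

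\emph{Coordinate directions are rarely aligned with it.} Let $G$ be a coordinate system in the list, and let $\theta=G(u)$. Call the $w$-components of the vectors $\partial_jG(u)$ \emph{coordinate directions} at $\theta$. Over the whole list there are boundedly many at each point, and they do not depend on $Y$. Say that $\theta\in O$ is \emph{aligned} if some nonzero coordinate direction $q$ at $\theta$ satisfies
\begin{equation}\label{eq:aligned}
|\ip q{x/|x|}|\le|q|/b\qquad\text{and}\qquad|\ip q{e_3}|\le|q|/b .
\end{equation}
Draw $\theta$ from $\Pi_n$. On $\{\theta\in\Omega_1\}$, the joint law of $(Y,w,z)$ is invariant under $(Y,w,z)\mapsto(AYA^{\mathsf T},Aw,z)$ for every rotation $A$, and so is the event $\mathcal E\cap\{\theta\in O\}$. Given $\theta$, the law of $Y$ is therefore invariant under rotations about the axis $w$.

Fix a unit vector $q$ satisfying the first inequality in \eqref{eq:aligned}. The components of $q$ and $e_3$ orthogonal to $w$ both have length at least $\sqrt3/2$. The second inequality then forces the cosine of the angle between them to be at most $3/b$ in absolute value. Under a uniform rotation about $w$, this has probability at most $C/b$. Hence $\E[1_{\mathcal E}\Pi_n(\text{aligned})]\le C/b$. By Markov's inequality, with probability at least $\pi_0/2$ the event $\mathcal E$ occurs and $\Pi_n(\text{aligned})\le C/b$, for a larger $C$. Fix such a $Y$.

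\emph{A product measure must be aligned or too concentrated.} Let $\rho\in\F$ be the image under $G$ of the density $\prod_j\rho_j(u_j)$, and put
\[
B=O^c\cup\{d\rho/d\Pi_n>b\}\cup\{\text{aligned points}\}.
\]
Then $\Pi_n(B)\le C/b$. We claim that $\rho(B)\ge1/2$.

Write $(H_4,H_5,H_6)=z$, regard all $H_i$ as functions of $u\in G^{-1}(O)$, and set
\[
M_{ij}(u)=\partial_jH_i(u)/\rho_j(u_j).
\]
A line parallel to the $j$th axis meets $G^{-1}(O)$ in boundedly many intervals on which $H_i$ is monotone. The bound is uniform, because $n$ and the spectral data of $Y$ are parameters of a subanalytic family. Each $H_i$ ranges over an interval of length at most $2b$. Integrating first in $u_j$ therefore gives $\int_O|M_{ij}|\,d\rho\le Cb$. By Markov's inequality, there is a set of $\rho$-mass at most $1/2$ outside which every point of $O$ has $|M_{ij}|\le Cb$ for all $i,j$.

Consider such a point, with $d\rho/d\Pi_n\le b$. The density of $\rho$ in the local coordinates $(H,z)$ is $1/|\det M|$, so \eqref{eq:dens} gives $|\det M|\ge1/(Cb)$. Expanding along the second row, some $j$ has $|M_{2j}|\ge b^{-6}/C$. The vector $q=\partial_jx/\rho_j(u_j)$ is a positive multiple of a coordinate direction. Since $\mu_1-\mu_2\le3$, it has $|q|\ge b^{-6}/C$. The bounds on $M_{1j}$ and $M_{3j}$ give
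\[
|\ip q{x/|x|}|+|\ip q{e_3}|\le Cb/\sqrt a=Cb^{-9}.
\]
For large $n$ this implies \eqref{eq:aligned}, so the point lies in $B$. This proves the claim.

By the data processing inequality,
\[
D(\rho\,\|\,\Pi_n)\ge\rho(B)\log\frac1{\Pi_n(B)}-\log2\ge\frac12\log b-C=\frac1{80}\log\log n-C .
\]
With probability at least $\pi_0/2$, this holds for all $\rho\in\F$ at once. The theorem follows with $c=\pi_0/200$.
\end{proof}

For a mixture $\rho$ of $N$ measures $\rho_i$, we have $D(\rho\,\|\,\Pi_n)\ge\min_iD(\rho_i\,\|\,\Pi_n)-\log N$. In this model, a gap that is bounded uniformly in the truth therefore requires a number of components at least a positive power of $\log n$. By Theorem~\ref{thm:mix}, a power of $\log n$ also suffices.

Our results concern the optimal ELBO of a well-specified model. We have not bounded the number of charts or the constants, which may be very large for realistic models, and we make no claim that coordinate ascent finds the optimum. The charts need to be found only once for each model and prior, so it would be useful to construct small explicit ones for mixtures and low-rank models.

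\appendix

\section{Remaining proofs from Section 2}\label{app:2}

\subsection{Proof of Lemma~\ref{lem:phi}}

Let $\mathcal H$ be the space of square-integrable holomorphic functions on $U$, viewed as a separable real Hilbert space. Convergence in $\mathcal H$ implies locally uniform convergence. The map $x\mapsto F_x\in\mathcal H$ is measurable, with $\|F_x\|\le CM(x)$. Let $\mathcal H_0$ be the space of integrals $\int\psi(x)F_x\,p_0(x)\,dx$, where $\psi$ is real, bounded, and zero outside $\{M\le k\}$ for some $k$. Let $\mathcal H_1$ be its closure. Testing against a countable dense subset of $\mathcal H_1^\perp$ shows that $F_x\in\mathcal H_1$ for $p_0$-almost every $x$.

For a function $F$, write $[F](\theta,\theta')=F(\theta)-F(\theta')$. We use two classical facts. A directed increasing family of coherent ideal sheaves is stationary on compact sets \citep[Chapter~II, (3.22)]{demailly}. An ideal of holomorphic germs at a point is closed under uniform convergence on a neighborhood of that point \citep[Theorem~6.3.5]{horm}. By the first, there are $\Phi_1,\dots,\Phi_{d'}\in\mathcal H_0$ such that, at each point of $\Omega\times\Omega$, the ideal generated by the $[\Phi_i]$ contains $[F]$ for all $F\in\mathcal H_0$. By the second, it contains $[F]$ for all $F\in\mathcal H_1$. Compactness gives $|[F]|\le C_F|[\Phi]|$ on $\Omega\times\Omega$, and the uniform boundedness principle improves this to
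\begin{equation}\label{eq:ubp}
|[F]|\le C\|F\|\,|[\Phi]|\quad\text{on }\Omega\times\Omega,\qquad F\in\mathcal H_1 .
\end{equation}

Let $f_x(\theta)=\log\{p(x\mid\theta)/p_0(x)\}$. Then $[f_x]=A_x[F_x]$, where $A_x=1$ in case (a), and
\[
A_x(\theta,\theta')=\int_0^1\frac{d\tau}{\tau F_x(\theta)+(1-\tau)F_x(\theta')}
\]
in case (b). In case (a) put $\mathcal S=\R$. In case (b) let $\mathcal S$ be the $L^2$ Sobolev space of order $d+1$ on the interior of the convex body $\Omega\times\Omega$. It embeds in $C(\Omega\times\Omega)$, and Cauchy's estimates give $\|A_x\|_{\mathcal S}\le CM(x)^{2d+3}$. In both cases the element $Y_x=F_x\otimes A_x$ of the Hilbert space $\mathcal H_1\otimes\mathcal S$ satisfies $\sup_\theta\E_\theta\|Y_X\|^2<\infty$; in case (b) we use $p(x\mid\theta)\le M(x)p_0(x)$.

By \eqref{eq:ubp}, $[f_x](\theta,\theta')$ is the value at $Y_x$ of a linear functional of norm at most $C|[\Phi](\theta,\theta')|$. Put
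\[
W=\Big\|n^{-1/2}\sum_{i=1}^n(Y_{X_i}-\E^\star Y_X)\Big\|.
\]
Then $\E^\star W^2\le C$, and
\begin{equation}\label{eq:emp}
\big|[\ell_n]-n\,\E^\star[f_X]\big|\le CW\sqrt n\,|[\Phi]|\quad\text{on }\Omega\times\Omega .
\end{equation}

Abbreviate $p_\theta=p(\cdot\mid\theta)$. Since $|p_{\theta_1}-p_{\theta_2}|\le(p_{\theta_1}+p_{\theta_2})\,|[f_x](\theta_1,\theta_2)|$, we have
\[
\Big|\int[f_x](\theta,\theta')\,(p_{\theta_1}-p_{\theta_2})\,dx\Big|\le C\,|[\Phi](\theta,\theta')|\;|[\Phi](\theta_1,\theta_2)| .
\]
The choice $(\theta_1,\theta_2)=(\theta,\theta')$ gives $K\le C|[\Phi]|^2$. The choice $(\ts,\theta)$ gives
\[
\big|\E^\star[f_X](\theta,\theta')-K(\theta,\theta')\big|\le C\,|[\Phi](\theta,\theta')|\,\Delta(\theta)/\sqrt n .
\]
These bounds and \eqref{eq:emp} prove \eqref{eq:lip}.

On $\{M\le k\}$, both cases give $|[F_x](\theta,\theta')|\le C_k\big|\sqrt{p_\theta/p_0}-\sqrt{p_{\theta'}/p_0}\big|$. Since $\Phi_i\in\mathcal H_0$, the Cauchy--Schwarz inequality yields $|[\Phi]|^2\le C\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le CK$. Finally, \eqref{eq:emp} gives
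\[
\ell_n(\theta)-\ell_n(\ts)\le-nK(\ts,\theta)+CW\Delta(\theta)\le-c\Delta(\theta)^2+CW\Delta(\theta),
\]
which implies \eqref{eq:quad}. \qed

\subsection{Proof of Theorem~\ref{thm:vol}(i)}

For $\ts\in\Omega$ and $0<t\le1$, take the supremum of those $a$ for which the ball $B(\ts,t)$ contains a ball of radius $a$ on which $\varphi\ge a$. Let $a(t)$ be the infimum of this quantity over $\ts$. It is a nondecreasing subanalytic function of $t$.

It is also positive. Cover $\Omega$ by finitely many balls of radius $t/2$ centered in $\Omega$. Each has positive prior mass, so it contains an open set on which $\varphi$ is continuous and positive, and every $B(\ts,t)$ contains one of these balls. By polynomial boundedness, $a(t)\ge ct^{p'}$ for some $p'$. Since $\Phi$ is Lipschitz on $\Omega$, we get $V(t)\ge c\,a(ct)^{d+1}\ge ct^p$. \qed

\section{Remaining proofs from Section 3}\label{app:3}

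\subsection{Proof of Lemma~\ref{lem:box}}

Since $\nu_\alpha(Q)<\infty$, the form $\ip{v_\alpha}\cdot$ is negative on every nonzero recession direction of $Q$. So $v^*$ is attained at some $s^\circ\in\overline Q$, and $Q_1$ is bounded. Move the origin to the centroid of $Q_1$. Then $Q_1=\{s:\ip{a_i}s<1\text{ for all }i\}$, where each $a_i$ is a multiple of a member of $\mathcal A_\alpha$. Minkowski's inclusion $-Q_1\subset dQ_1$ gives $Q_1\subset dS$, where
\[
S=Q_1\cap(-Q_1)=\{s:|\ip{a_i}s|<1\text{ for all }i\}.
\]
As in the construction of an Auerbach basis, choose $d$ of the $a_i$ with determinant of largest absolute value, say $a_1,\dots,a_d$. By Cramer's rule, every $a_i$ is a combination of these with coefficients in $[-1,1]$. Hence $T=\{s:|\ip{a_l}s|<1/d,\ l\le d\}$ satisfies $T\subset S\subset dT$, and so $T\subset Q_1\subset d^2T$.

For $\tau\ge1$, convexity gives $Q_\tau\subset s^\circ+\tau(Q_1-s^\circ)\subset2d^2\tau T$, which is (i). For (ii),
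\[
\nu_\alpha(Q\setminus Q_\tau)\le e^{v^*}\int_\tau^\infty e^{-x}\vol(Q_x)\,dx\le Ce^{v^*}\vol(T)\int_\tau^\infty e^{-x}(1+x)^d\,dx .
\]
The lower bound $\nu_\alpha(Q)\ge e^{v^*-1}\vol(T)$ holds because $T\subset Q_1$. \qed

\subsection{Proof of Lemma~\ref{lem:grid}}

Call a closed face of the grid \emph{mixed} if it meets both $E$ and its complement. Every mixed cube has a mixed face of least dimension $j\ge1$. If $j=1$, this edge contains a boundary point of the trace of $E$ on its line. If $j\ge2$, the relative boundary of the face is a connected union of unmixed faces, so it lies wholly in $E$ or wholly in the complement. The relative interior of the face then contains a connected component of the trace of $E$, or of its complement, on the affine span of the face.

By o-minimality, each line or span contains boundedly many such points or components. There are $O(k^{d-j})$ spans of dimension $j$, and each face belongs to at most $2^d$ cubes. \qed

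\section{Verifying the normal form for the network example}\label{app:ex}

We have $\theta_1^2=\xi_1^3/\xi_2$, $\theta_2^2=\xi_2/\xi_1$ and $\det(\partial\xi/\partial\theta)=2\xi_2$. This gives the domain and the prior in \eqref{eq:ex}. Write $\tanh u=\sum_kc_ku^{2k+1}$ for $|u|<\pi/2$. The regression function is
\[
f_\xi(x)=\sum_{k\ge0}c_k\,\xi_1^{1-k}\xi_2^k\,x^{2k+1}.
\]
On $D$, both partial derivatives of $\xi_1^{1-k}\xi_2^k$ are at most $k+1$ in absolute value. By \eqref{eq:path}, the functions $(f_\xi-f_{\xi'})/|\xi-\xi'|$ are holomorphic and uniformly bounded on $|x|<3/2$. Their coefficients of $x$ and $x^3$ are $c_0=1$ and $c_1=-1/3$ times the two entries of a unit vector, so no limit of these functions vanishes identically. By Montel's theorem, their $L^2[0,1]$ norms are bounded above and below. Since $K=\frac12\|f_\xi-f_{\xi'}\|^2_{L^2[0,1]}$, we conclude that $K\asymp|\xi-\xi'|^2$.

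\end{document}
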